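# The Asymptotically Exact Key Length for Hiding a Bounded Mixing System at All Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few bits of shared key can keep an eavesdropper's estimate of a control system far from its true state. We determine how much key is needed to guarantee this under nonlinear feedback, at every time, for almost every transcript, and for every 1-Lipschitz loss, up to an error ε. The state lies in a compact subset of $\mathbb R^d$, $d\ge2$, and starts in its stationary law π. The system mixes uniformly, and its transition laws have densities that depend Lipschitz continuously on the state in total variation. As $\varepsilon\to0$, the optimal key length for an unbounded horizon is
$$d\log_2(q_d/\varepsilon)+H_{1-1/d}(\pi)+o(1)\quad\text{bits},$$
where $q_d$ is Zador's quantization constant and $H_{1-1/d}$ is a Rényi entropy. If the adversary can also switch the system among finitely many publicly visible modes, the same formula holds with the supremum of the entropy over the laws she can reach. For ergodic systems on unbounded state spaces, under similar regularity, finite keys suffice for bounded Lipschitz losses if and only if the system mixes uniformly.

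## I. Introduction

A Cyber-Physical System (CPS) that reports its state over a wireless link also reports it to anyone listening. A one-time pad prevents this, but it consumes key for as long as the system runs. Agarwal, Karmoose, Diggavi, Fragouli and Tabuada [1] proposed to use one short key for the whole trajectory, and to require only that the eavesdropper's estimate of each state be poor.

Their example is a drone that moves randomly inside a square. It reports its position to Bob while Eve listens. Depending on one key bit, it sends either its trajectory or the mirror image. On average, Eve then does no better than if she had heard nothing. However, she only has to wait until the drone passes the center, where the two candidates meet.

For this reason, [1] also introduced a worst-case distortion, taken over all times and transcripts. The scheme given for it needs a Gaussian initial state, expanding dynamics, and inputs independent of the state. It therefore covers neither feedback control nor the confined drone. Independent decoy trajectories do not solve the problem either, since sooner or later they all bunch together.

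The designer also rarely knows Eve's objective. She may want to photograph the drone, to learn whether it is near a wall, or to choose a moment to jam its controller. We therefore ask that listening improve her expected loss by at most ε for *every* 1-Lipschitz loss. How much key does it take to guarantee this forever?

Our main contributions are as follows.

- For bounded, uniformly mixing systems in dimension $d\ge2$ with regular transition densities, we find the optimal key length up to $o(1)$ bits (Theorem III.1). Against a passive Eve, the formula depends on the dynamics only through the stationary law. For a drone taking Gaussian steps in the unit square, it is $2\log_2(1/\varepsilon)-2.81\ldots+o(1)$.
- The theorem also covers an Eve who uses what she hears to switch the system among finitely many publicly visible modes. She gains at most ε per step over the best attack planned in advance (Corollary III.2).
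- For regular ergodic systems with unbounded state and a passive Eve, uniform mixing is necessary and sufficient for finite keys to work against bounded Lipschitz losses (Theorem IV.1).

The scheme maintains a public list of candidate trajectories. Each candidate follows the system's law exactly, so the transcript gives no evidence about which one is real. Together, the candidates form an almost optimal quantization pattern at every time.

**Related Work.** Distortion as an alternative to Shannon secrecy [3] goes back to Yamamoto [4]. Schieler and Cuff [5] showed that very short keys suffice for block codes and memoryless sources, and Cuff [6] studied general payoffs. Single-shot schemes appear in [7]. State-secrecy codes [8] rely on Eve missing packets. The closest works are [1] and its journal version [2], whose worst-case theorem also assumes inputs independent of the state.

We borrow ideas from several areas. The constant $q_d$, and the localization to cubes in our converse, come from quantization theory [9]. The functional $\int\pi^{1-1/d}$ is known from the static approximation of a law by equally weighted points [10], [11]. Random translation of a quantizer is the idea of dithering [12], and random assignment under nested quotas is treated in [13]. Dependent copies of a Markov chain are used for variance reduction in [14], and couplings that keep two copies apart forever are studied in [15].

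## II. System Model

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\sigma(f)=\int f\,d\sigma$, and identify a law with its density. For a signed measure σ, $\|\sigma\|_1$ is the total variation norm. If σ has total mass zero, then
$$\|\sigma\|_W=\sup\{\sigma(f): f \text{ is 1-Lipschitz}\}.$$
Thus $\|\mu-\nu\|_W$ is the 1-Wasserstein distance. Lipschitz functions on subsets of $\mathbb R^d$ are extended to $\mathbb R^d$ with the same constant. We set $\alpha=1-1/d$ and $H_\gamma(\mu)=\frac1{1-\gamma}\log_2\int\mu^\gamma$. Zador's constant [9] is
$$q_d=\inf_{S}\ |S|^{1/d}\int_{[0,1]^d}\operatorname{dist}(x,S)\,dx>0, \tag{1}$$
where $S$ ranges over nonempty finite sets.

**System Dynamics.** The state $X_t$ lies in a closed set $\Omega\subset\mathbb R^d$. At time $t$ the system is in a mode $a_t$ from a finite set. Given the entire past and $a_t$,
$$X_{t+1}\sim P_{a_t}(X_t,\cdot).$$
Mode 0 is normal operation, and $X_1\sim\pi$, where $\pi P_0=\pi$. We use two assumptions.

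- **(A1) Regularity.** Each $P_a(x,\cdot)$ has a density, and $\|P_a(x,\cdot)-P_a(y,\cdot)\|_1\le L|x-y|$.
- **(A2) Uniform mixing.** For some τ, $\|(\delta_x-\delta_y)P_{a_1}\cdots P_{a_\tau}\|_1\le1$ for all $x,y$ and all modes $a_1,\dots,a_\tau$.

For example, (A1) holds for $X_{t+1}=AX_t+Bu_{a_t}(X_t)+w_t$ if the control laws $u_a$ are Lipschitz and the noise is i.i.d. with a density of bounded variation. Assumption (A2) holds if all transition densities are bounded below by a positive constant on a common ball.

For σ of mass zero on Ω, the two assumptions give, respectively,
$$\|\sigma P_a\|_1\le L\|\sigma\|_W,\qquad \|\sigma P_{a_1}\cdots P_{a_u}\|_1\le2^{-\lfloor u/\tau\rfloor}\|\sigma\|_1. \tag{2}$$
The first bound holds because $P_af$ is $L\|f\|_\infty$-Lipschitz.

**Communication and Adversary Models.** The system sends a packet $Z_t$ over a noiseless link at each time $t\in[T]$. Eve knows the model and the code, receives every packet, and has no other observations. After receiving $Z_t$, she chooses $a_t$ by any rule. The mode is visible to the encoder and to Bob. A passive Eve corresponds to having only mode 0.

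**Encoding and Decoding Models.** The system and Bob share a key $K$, uniform on $[N]$ and independent of the initial state and the noise. Its length is $\log_2N$ bits. The packet $Z_t$ may depend on $K$, on $X_1,\dots,X_t$, on past modes, and on private randomness. Bob must recover $X_t$ almost surely from $K$, the packets up to time $t$, and past modes.

**Distortion Metrics.** Without the packets, the law of $X_t$ under a given mode sequence is
$$\pi_t=\pi P_{a_1}\cdots P_{a_{t-1}}.$$
Let $\mathcal R$ be the set of all such laws. Let $\nu_t$ be Eve's posterior law of $X_t$ given her *entire* view, including later packets. A code is **ε-secure** if, for every rule of Eve,
$$\|\nu_t-\pi_t\|_W\le\varepsilon\quad\text{for all }t\in[T],\text{ almost surely}. \tag{3}$$
Equivalently, for every loss $\ell(x,e)$ that is 1-Lipschitz in $x$,
$$\inf_e\nu_t(\ell(\cdot,e))\ \ge\ \inf_e\pi_t(\ell(\cdot,e))-\varepsilon. \tag{4}$$
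To obtain (3) from (4), let the decisions $e$ be the 1-Lipschitz functions with $\pi_t(e)=0$, and take $\ell(x,e)=e(x)$.

**Design Goals.** Let $\varepsilon^*(N)$ be the infimum of those ε for which an ε-secure code with $N$ key values exists for every finite horizon. The code may depend on the horizon. Let $N^*(\varepsilon)$ be the least $N$ for which such codes exist.

## III. Optimizing the Key Length

**Theorem III.1** (Achievability in Section III-C, converse in Appendix V-C). *Let $d\ge2$, let Ω be compact, and assume (A1) and (A2). Then*
$$\lim_{N\to\infty}N^{1/d}\varepsilon^*(N)=q_d\sup_{\mu\in\mathcal R}\int\mu^{1-1/d}.$$
*Consequently, as $\varepsilon\to0$ for a fixed system,*
$$\log_2N^*(\varepsilon)=d\log_2\frac{q_d}{\varepsilon}+\sup_{\mu\in\mathcal R}H_{1-1/d}(\mu)+o(1). \tag{5}$$
*The upper bound is achieved by codes that run for an infinite horizon.*

The next corollary relates the theorem to the metric of [1] and to attacks.

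**Corollary III.2.** *Let Ω have diameter Δ. Every ε-secure code has the following properties.*

1. *Against a passive Eve, the worst-case mean-square distortion $D_W=\operatorname{ess\,inf}\min_t\operatorname{tr}\operatorname{Cov}(X_t\mid Z_1^T)$ is at least $\operatorname{tr}\operatorname{Cov}(X_1)-2\Delta\varepsilon$.*
2. *If the damages $c_t(x,a)$ are 1-Lipschitz in $x$, then under any rule of Eve, $\mathbb E\sum_{t\le T}c_t(X_t,a_t)$ exceeds its maximum over fixed mode sequences by at most $\varepsilon T$.*

*Proof.* For $e$ in the convex hull of Ω, the loss $|x-e|^2$ is $2\Delta$-Lipschitz on Ω. This gives the first claim. For the second, conditioning on Eve's view bounds the damage by $\mathbb E\sum_t\pi_t(c_t(\cdot,a_t))+\varepsilon T$. For each realized mode sequence, the sum inside the expectation is the expected damage of playing that sequence without listening. ∎

**Example 1.** A drone in the unit square takes isotropic Gaussian steps, folded back at the walls. Both assumptions hold, and π is uniform. By Fejes Tóth's theorem [9], $q_2=0.3771\ldots$ is the mean distance to the center of a regular hexagon of unit area. Hence
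$$N^*(\varepsilon)\sim q_2^2/\varepsilon^2\approx0.142/\varepsilon^2.$$
The uniform law maximizes $H_{1/2}$ on the square. Giving Eve additional modes that satisfy (A1) and (A2) therefore does not change this asymptotic.

**Example 2.** Even for one time step, Eve's posterior has at most $N$ atoms. By Zador's theorem [9], approximating π within ε by $N$ atoms takes $d\log_2(q_d/\varepsilon)+H_{d/(d+1)}(\pi)+o(1)$ bits. Against a passive Eve, protection for all time exceeds this static bound by
$$H_{1-1/d}(\pi)-H_{d/(d+1)}(\pi)+o(1)\quad\text{bits}.$$
The entropy difference vanishes exactly when π is uniform on a set. It arises because a quantizer may place extra points in unlikely regions, whereas a decoy that stays credible must visit each region as often as the true state does.

We now build the scheme in three steps.

### A. Building Step: A Uniform Cube

An optimal quantizer has fixed points, but each of our candidates must have a density. Translating a periodic quantizer at random is not enough. It leaves excess mass at one face of the cube and a deficit at the opposite face, and correcting this can cost as much as the quantization itself. We cancel the imbalance by placing mirrored rows side by side, which is possible when $d\ge2$.

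**Lemma III.3** (Proof in Appendix V-A). *Let $d\ge2$ and $\eta>0$. There are an integer $M$, a fixed probability vector $(\lambda_j)_{j\in[M]}$, and random points $u_1,\dots,u_M$, each uniform on $[0,1]^d$, with the following property. Almost surely, the measure*
$$\sigma=\sum_j\lambda_j\delta_{u_j}-\operatorname{Unif}[0,1]^d$$
*vanishes on affine functions and satisfies $\|\sigma\|_W\le(q_d+\eta)M^{-1/d}$.*

### B. A Single Time Step

We use $M$ classes of $n$ candidates each. A candidate in class $j$ has weight $\lambda_j/n$. The next lemma arranges candidates with different prescribed laws into small copies of the pattern above.

**Lemma III.4** (Proof in Appendix V-B). *Let $d\ge2$. Fix an $L^1$-compact set $\mathcal F$ of probability densities on $[0,1)^d$, a finite set $\mathcal G$ of Lipschitz functions, and $\eta\in(0,1)$. There are $M$, a probability vector λ, $\delta>0$ and $n_0$ for which the following holds.*

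*Let $n\ge n_0$ and $h=(Mn)^{-1/d}$. Let μ and $\mu_{ji}$, for $j\in[M]$ and $i\in[n]$, belong to $\mathcal F$. Suppose that each average $m_j=\frac1n\sum_i\mu_{ji}$ satisfies $\|m_j-\mu\|_1\le\delta$. Then there are jointly distributed points $y_{ji}\sim\mu_{ji}$ whose errors*
$$e_j=\frac1n\sum_i\delta_{y_{ji}}-m_j,\qquad e=\sum_j\lambda_je_j$$
*satisfy, almost surely:*

- *(a) $\|e_j\|_W\le(\sqrt d+1)n^{-1/d}$ for every $j$;*
- *(b) $\|e\|_W\le(q_d\int\mu^\alpha+\eta)h$;*
- *(c) $|e(g)|\le\eta h$ for every $g\in\mathcal G$.*

Part (b) gives the optimal constant. Part (a) allows us to apply the lemma again at the next step. Part (c) prevents earlier errors from changing the constant.

### C. Time Series

*Proof of achievability in Theorem III.1.* Both sides of the claimed limit scale linearly under dilation, so assume $\Omega\subset[0,1)^d$. Let $\mathcal F$ be the closed convex hull of the transition densities. It is compact by (A1), and it contains $\mathcal R$.

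Fix $\eta\in(0,1)$. Take a finite η-net, in the uniform norm on the cube, of the 1-Lipschitz functions that vanish at the origin. Let $\mathcal G$ consist of the functions $P_af$, with $f$ in the net and $a$ any mode. Apply Lemma III.4 with $n=\lfloor N/M\rfloor$.

*The candidates.* At time 1, draw a list $x_1=(x_{ji,1})$ from the lemma with $\mu_{ji}=\mu=\pi$. At time $t>1$, draw $x_t$ from the lemma with
$$\mu_{ji}=P_{a_{t-1}}(x_{ji,t-1},\cdot),\qquad\mu=\pi_t.$$
Let $m_{j,t}$, $e_{j,t}$ and $e_t$ be the corresponding averages and errors. Since $m_{j,t+1}=(m_{j,t}+e_{j,t})P_{a_t}$,
$$m_{j,t}-\pi_t=\sum_{s<t}e_{j,s}P_{a_s}\cdots P_{a_{t-1}}. \tag{6}$$
By (2) and (a), the $L^1$ norm of this sum is at most $2\tau L(\sqrt d+1)n^{-1/d}$. For large $n$ this is below δ. By induction, the lemma applies at every step, whatever the modes are.

The joint law can be chosen as a Borel function of the previous list. Indeed, for each finite mode sequence, the admissible pairs of a previous list and a joint law form a closed subset of a compact metric space.

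*Their accuracy.* Let $f$ be 1-Lipschitz with $f(0)=0$, and let $f'$ be a net point within η of it. Then $P_a(f-f')$ is $L\eta$-Lipschitz. Since $\int\mu^\alpha\le1$ on the unit cube, (b) and (c) give
$$\|e_sP_a\|_W\le\big(1+L(q_d+1)\big)\eta h. \tag{7}$$
Let $\hat\nu_t=\sum_{j,i}(\lambda_j/n)\delta_{x_{ji,t}}$. By (6),
$$\hat\nu_t-\pi_t=e_t+\sum_{s<t}(e_sP_{a_s})P_{a_{s+1}}\cdots P_{a_{t-1}}.$$
Bound $e_t$ by (b) and the term $s=t-1$ by (7). For the other terms, use $\|\sigma\|_W\le\sqrt d\|\sigma\|_1$, then (2), then (7). This gives
$$\|\hat\nu_t-\pi_t\|_W\le\Big(q_d\int\pi_t^\alpha+C\eta\Big)h\quad\text{for all }t, \tag{8}$$
where $C$ depends only on $d$, $L$ and τ.

*The code.* Number the candidates $1,\dots,Mn$. The encoder privately draws an index $I$ with probabilities equal to the weights, and includes $I-K\bmod N$ in the first packet. At time $t$, it draws the list $x_t$ from the joint law above, conditioned on entry $I$ being $X_t$, and transmits the list. Bob recovers $I$ from the key and reads entry $I$.

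The symbol $I-K\bmod N$ is independent of $(I,X_1)$. At each step, given Eve's past view and $I$, the law of $X_t$ is exactly the $I$-th marginal of the chosen joint law. The transmitted list therefore has that joint law for every value of $I$.

By induction, Eve's whole view is independent of $I$, also over an infinite horizon. Hence $\nu_t=\hat\nu_t$. Since $N^{1/d}h\to1$ and η is arbitrary, (8) proves the upper bound. ∎

**Remark.** Each list can be replaced by a single point of Ω. Cut Ω into finitely many cells of diameter at most ξ. Give each product of cells a subinterval of $[0,1)$ whose length is its probability under the joint law.

For candidate $i$ with law $\mu_i$, the intervals whose $i$-th cell is $c$ have total length $\mu_i(c)$. Map their union onto $c$ by the quantile transform for a fixed Borel ordering of Ω. This defines maps $G_i$ that carry Lebesgue measure to $\mu_i$ and are bijective up to null sets.

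For uniform $u$, the list $(G_i(u))_i$ has the right marginals. It is also within ξ, entry by entry, of a list satisfying (a)–(c). For small ξ, these bounds hold with $\sqrt d+2$ and $2\eta$ in place of $\sqrt d+1$ and η, which suffices for the proof. The encoder sends $G_1(G_I^{-1}(X_t))$, from which anyone can recover the list. After drawing $I$, it needs no further randomness. We make no claim of computational efficiency.

## IV. Which Systems Admit a Finite Key

We now let Eve be passive, write $P=P_0$, and allow any $d\ge1$ and unbounded Ω. A code is *ε-secure for bounded losses* if (3) holds when the test functions are also required to take values in $[0,1]$.

**Theorem IV.1** (Proof in Appendix V-D).

1. *Assume (A2). For every $\varepsilon>0$, some code with a finite key is ε-secure for bounded losses over an infinite horizon. Assumption (A1) is not needed.*
2. *Assume (A1), that π has support Ω, and that $\|P^t(x,\cdot)-\pi\|_1\to0$ for every $x$. If (A2) fails, then for every $N$ and every $\varepsilon<1$ there is a finite horizon over which no code with $N$ key values is ε-secure for bounded losses.*

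The first part includes uniformly mixing walks on grids and uniformly mixing systems with discontinuous controllers.

**Example 3.** Let $X_{t+1}=FX_t+w_t$, with $F$ stable and nondegenerate Gaussian noise. The hypotheses of the second part hold, and (A2) holds exactly when $F$ is nilpotent. Among these systems, only deadbeat ones can be protected forever against all bounded Lipschitz losses by finite keys. This does not rule out guarantees for the mean-square error alone, since Eve may learn that the state is far from the origin while her posterior variance stays large.

## V. Appendices

### A. Proof of Lemma III.3

By (1), there is a set $\{s_1,\dots,s_m\}\subset[0,1]^d$ whose mean distance $c_0$ from a uniform point satisfies $c_0m^{1/d}<q_d+\eta$. Let $v_j$ be the volume of the Voronoi cell of $s_j$ in the cube.

Consider a box with integer sides and volume $V$. A *pattern* on it is a random configuration with exactly $V$ points of each type $j\in[m]$. Its *error* σ is the measure that gives mass $v_j$ to each point of type $j$, minus Lebesgue measure on the box. Its *cost* is the essential supremum of $\|\sigma\|_W/V$. The points $s_j$ form a pattern of cost at most $c_0$.

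We perform the following operation for each direction $l=1,\dots,d$ in turn. Let the current box have length $b$ in direction $l$.

1. Lay $k$ copies of one realization of the pattern in a row along direction $l$.
2. Translate the row in that direction by an independent uniform amount in $[0,b)$, wrapping around modulo $kb$.
3. Reflect a copy of this row so that its two ends are exchanged. Place it alongside the original, using a second coordinate direction.

Below, $O(1)$ denotes a measure whose $W$-norm is bounded independently of $k$. The part of the error that wraps around in step 2 has total variation at most $2V$, and it lies within a bounded distance of an end of the row. Let $\kappa$ be its signed mass, and let $z,z'$ be the centers of the two end faces. The error of the row is then a sum of $k$ translates of σ, plus
$$\kappa(\delta_z-\delta_{z'})+O(1).$$
For the reflected row, the corresponding term is $\kappa(\delta_{z'}-\delta_z)+O(1)$. The two terms cancel, so the new error has norm at most $2k\|\sigma\|_W$ plus a constant. The new volume is $2kV$. By taking $k$ large, we make the increase in cost as small as we wish.

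Step 2 makes the expected counting measure of each type a product of Lebesgue measure in coordinate $l$ with a measure in the other coordinates. All three steps preserve this property for the earlier coordinates. After $d$ operations, each type has Lebesgue measure as its expected counting measure. We choose the values of $k$ so that the final cost $c$ still satisfies $cm^{1/d}<q_d+\eta$.

Next, adjoin the point reflection of the box through the center of one face. The error now has mass zero and is centrally symmetric, so it vanishes on affine functions. Tile a cube with copies of the doubled box. Neither operation increases the cost.

Let $V$ be the volume of this cube. Shrink it to the unit cube, and permute the labels within each type uniformly at random. There are $M=mV$ points, each uniformly distributed, with fixed weights $v_j/V$. The error has norm at most $cV^{-1/d}=cm^{1/d}M^{-1/d}$. ∎

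### B. Proof of Lemma III.4

Take $M$ and λ from Lemma III.3, applied with $\eta/4$. If no δ and $n_0$ work, there is a sequence of failing instances with $n\to\infty$ and $\max_j\|m_j-\mu\|_1\to0$. By compactness, we may assume that μ and all the $m_j$ converge in $L^1$ to a density $\mu_*$. We construct the required points for all sufficiently late instances, which is a contradiction.

Fix a small $\beta>0$ and a large integer $r$. They will depend only on $d$, $M$, η and $\mathcal G$.

**Patches.** Let $s$ be the step function obtained by averaging $\mu_*$ over the dyadic cubes $Q$ of one level, with values $s_Q$. Choose the level so that $\|s-\mu_*\|_1\le\beta^2/M$. Cut each $Q$ with $s_Q>0$ into $k_Q^d$ equal cubes, called *patches*, where
$$k_Q=\big\lfloor((1-\beta)ns_Q|Q|)^{1/d}\big\rfloor.$$
There are $(1-\beta+o(1))n$ patches. Writing $\ell_B$ for the side of patch $B$, we have
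$$n\int_Bs\ge1+\beta,\qquad\frac1n\sum_B\ell_B\le n^{-1/d}\int s^\alpha\le n^{-1/d}. \tag{9}$$

Cut each patch into $r^d$ equal cubic *cells*, and put
$$b_{ji}(B)=r^d\min_{\text{cells }c\subset B}\mu_{ji}(c).$$
The functional $f\mapsto\sum_B\big(\int_Bf-r^d\min_{c\subset B}\int_cf\big)$ is $(1+r^d)$-Lipschitz on $L^1$, and it tends to zero for uniformly continuous $f$. It therefore tends to zero uniformly on the compact set $\mathcal F$. Hence, for every $j$,
$$\sum_B\Big|n\int_Bs-\sum_ib_{ji}(B)\Big|\le n\big(\beta^2/M+o(1)\big). \tag{10}$$

Call $B$ *good* if $\sum_ib_{ji}(B)\ge1$ for every $j$. By (9), a patch that fails for $j$ contributes at least β to (10). So at most $(\beta+o(1))n$ patches are not good, and eventually at least $(1-3\beta)n$ are good. For each good $B$ and each $j$, scale down the numbers $b_{ji}(B)$ so that their sum over $i$ is 1.

When $b_{ji}(B)>0$, let $\rho_{jiB}=r^{-d}\sum_{c\subset B}\mu_{ji}(\cdot\mid c)$. Then
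$$\mu_{ji}=\sum_{B\text{ good}}b_{ji}(B)\rho_{jiB}+\mu'_{ji},\qquad\mu'_{ji}\ge0. \tag{11}$$
For each class $j$, the remainders $\mu'_{ji}$ have total mass at most $3\beta n$.

**Assignment.** For each class $j$, consider the following flow. Candidate $i$ supplies one unit. It sends $b_{ji}(B)$ to each good patch $B$, and $\mu'_{ji}(D)$ to each dyadic cube $D$ of level $l_*=\lceil\log_2n\rceil$. Each good patch forwards its one unit to a sink. Each dyadic cube forwards what it receives to its parent, and the unit cube forwards to the sink.

By the integrality of network flow polytopes, this flow is the mean of a random integer flow whose value on each arc is the floor or the ceiling of the original value. We obtain a random assignment with the probabilities prescribed in (11), and with two further properties:

- Every good patch receives exactly one candidate of each class.
- For each class, the number of remaining candidates in every dyadic cube of level at most $l_*$ is within 1 of its mean.

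A candidate assigned to $D$ draws its position from $\mu'_{ji}(\cdot\mid D)$. In each good patch, draw a scaled copy $(u_{jB})_j$ of the pattern of Lemma III.3, independently of the assignment. The candidate $(j,i)$ assigned there draws its position from $\mu_{ji}(\cdot\mid c)$, where $c$ is the cell containing $u_{jB}$. This cell is uniformly distributed, so (11) gives $y_{ji}\sim\mu_{ji}$.

**Error of the remainder.** Let σ be the counting measure of the remaining candidates of class $j$, minus $\sum_i\mu'_{ji}$. It has mass zero and $\|\sigma\|_1\le6\beta n$. Approximate a 1-Lipschitz function by its values at the centers of dyadic cubes, and telescope over the levels. Since $d\ge2$,
$$\|\sigma\|_W\le\sqrt d\sum_{l=1}^{l_*}2^{-l}\min(2^{ld},6\beta n)+6\sqrt d\le C_d\big((\beta n)^\alpha+1\big). \tag{12}$$

**Proof of (a).** Each good patch contributes to $ne_j$ a difference of two probability measures on $B$. Its norm is at most $\sqrt d\,\ell_B$. Now (9) and (12) give (a) when β is small and $n$ is large.

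**Proof of (b).** The measure $\sum_ib_{ji}(B)\rho_{jiB}$ gives every cell of $B$ mass $r^{-d}$. Replacing it by $\operatorname{Unif}(B)$ moves mass only within cells. So does replacing the candidate's position by $u_{jB}$. Therefore
$$e=\frac1n\sum_{B\text{ good}}\sigma_B+e',\qquad\sigma_B=\sum_j\lambda_j\delta_{u_{jB}}-\operatorname{Unif}(B), \tag{13}$$
where, by (9) and (12),
$$\|e'\|_W\le C'_d\big(\beta^\alpha+1/r+o(1)\big)M^{1/d}h. \tag{14}$$
By Lemma III.3 and (9), the first term in (13) has norm at most $(q_d+\eta/4)h\int s^\alpha$. On the unit cube,
$$\Big|\int s^\alpha-\int\mu^\alpha\Big|\le\|s-\mu\|_1^\alpha\le\beta^{2\alpha}+o(1).$$
Choosing β small and $r$ large gives (b).

**Proof of (c).** Fix $g\in\mathcal G$, and let
$$\omega(B)=\ell_B^{-1}\inf_{f\text{ affine}}\ \sup_B|g-f|.$$
Since $\sigma_B$ vanishes on affine functions, $|\sigma_B(g)|\le2\ell_B\omega(B)$. The function $s$ is fixed, so $\ell_B=O(n^{-1/d})$ and $1/n=O(|B|)$. Hence
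$$\frac1n\sum_{B\text{ good}}|\sigma_B(g)|\le O(h)\sum_B|B|\,\omega(B).$$
The numbers $\omega(B)$ are bounded. They tend to zero along the patches that contain any fixed point where $g$ is differentiable. By Rademacher's theorem and dominated convergence, the last sum tends to zero. Finally, (14) gives $|e'(g)|\le\eta h/2$ for suitable β and $r$. This proves (c). ∎

### C. Proof of the Converse in Theorem III.1

For a fixed mode sequence, let $\mathcal Z_t$ be the σ-field generated by the first $t$ packets. Let $p_\kappa(t)=\Pr(K=\kappa\mid\mathcal Z_t)$, and let $x_\kappa(t)\in\Omega$ be the state Bob would decode with key κ. The law of $X_t$ given $\mathcal Z_t$ is
$$\sum_\kappa p_\kappa(t)\delta_{x_\kappa(t)}=\mathbb E[\nu_t\mid\mathcal Z_t].$$
By convexity, it satisfies (3) whenever $\nu_t$ does.

**Step 1: the candidates have the density of the state.** Fix $N$, $\mu\in\mathcal R$, and an ε that is achievable for every horizon. We claim that there is a random nonempty finite set $S\subset\Omega$ such that, for every Borel set $B$,
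$$\mathbb E|S\cap B|\le N\mu(B)+1,\qquad\mathbb E\int\operatorname{dist}(x,S)\,d\mu\le\varepsilon+1/N. \tag{15}$$

Choose a word of modes that carries π to μ. Prefix it with enough zeros that the resulting block carries every initial state to within δ of μ in $L^1$. This is possible by (A2). Let Eve repeat the block $J$ times.

The vector $p(t)$ is a martingale in the probability simplex. Its squared Euclidean increments over the blocks therefore have total expectation at most 1. So some block, running from time $s$ to time $t$, satisfies
$$\mathbb E\sum_\kappa|p_\kappa(t)-p_\kappa(s)|\le\sqrt{N/J}. \tag{16}$$
For $0<\gamma\le1/N$, put $S=\{x_\kappa(t):p_\kappa(s)\ge\gamma\}$. By the Markov property,
$$\mathbb E\big[p_\kappa(t)\mathbf 1_B(x_\kappa(t))\mid\mathcal Z_s\big]=\Pr(K=\kappa,X_t\in B\mid\mathcal Z_s)\le p_\kappa(s)(\mu(B)+\delta).$$
Replace $p_\kappa(t)$ on the left by $p_\kappa(s)$, divide by $p_\kappa(s)$, and sum over the keys with $p_\kappa(s)\ge\gamma$. Using (16) to bound the replacement error, we get
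$$\mathbb E|S\cap B|\le N\mu(B)+N\delta+\gamma^{-1}\sqrt{N/J}.$$

The omitted keys have expected total weight at most $N\gamma$ at time $t$. Also, $\|\pi_t-\mu\|_1\le\delta$. Apply (3), for the law given $\mathcal Z_t$, to the 1-Lipschitz function $\operatorname{dist}(\cdot,S)$. With $\Delta=\operatorname{diam}\Omega$, this gives
$$\mathbb E\int\operatorname{dist}(x,S)\,d\mu\le\varepsilon+\Delta(\delta+N\gamma).$$
Taking δ and γ small, and then $J$ large, proves (15).

**Step 2: a quantization bound at this density.** Fix $A>0$ and put $\varrho=AN^{-1/d}$. Let $\bar\mu$ be the average of μ over a fixed grid of cubes $Q$, with values $\bar\mu_Q$. Let $S_Q$ consist of the points of $S$ within distance ϱ of $Q$, together with a ϱ-net of $Q$ of size $\lceil\sqrt d\,|Q|^{1/d}/\varrho\rceil^d$.

On $Q$, we have $\min(\operatorname{dist}(x,S),\varrho)\ge\operatorname{dist}(x,S_Q)$. By (1) and Jensen's inequality,
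$$\mathbb E\int_Q\min(\operatorname{dist}(x,S),\varrho)\,dx\ge q_d|Q|^{1+1/d}(\mathbb E|S_Q|)^{-1/d}.$$
By (15), as $N\to\infty$,
$$\mathbb E|S_Q|\le N|Q|\big(\bar\mu_Q+(\sqrt d/A)^d+o(1)\big).$$
Replacing μ by $\bar\mu$ changes the integral of the truncated distance by at most $\varrho\|\mu-\bar\mu\|_1$. Take $\varepsilon\le\varepsilon^*(N)+1/N$ in (15), and sum over the cubes. We obtain
$$\liminf_{N\to\infty}N^{1/d}\varepsilon^*(N)\ge q_d\int\bar\mu\,\big(\bar\mu+(\sqrt d/A)^d\big)^{-1/d}-A\|\mu-\bar\mu\|_1.$$
Refine the grid dyadically and apply Fatou's lemma. Then let $A\to\infty$. The lower bound becomes $q_d\int\mu^\alpha$. Taking the supremum over $\mu\in\mathcal R$ proves the limit.

Finally, $\varepsilon^*(N)>0$ for each $N$, because π has a density and so is at positive distance from the laws with $N$ atoms. Thus $N^*(\varepsilon)\to\infty$ as $\varepsilon\to0$, and inverting the limit gives (5). ∎

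### D. Proof of Theorem IV.1

**Part 1.** Partition Ω into finitely many Borel sets, one of π-measure at most $\varepsilon/3$ and the others of diameter at most $\varepsilon/3$. It suffices to keep their posterior probabilities within a total of $\varepsilon/3$ of their prior probabilities. We therefore fix $\theta>0$ and ensure $|\nu_t(g)-\pi(g)|\le\theta$ for each of their indicators $g$.

By (A2), there is $u$ with $\|P^ug-\pi(g)\|_\infty\le\theta/3$ for all these $g$. Take a finite Borel partition, into $J$ cells, on which every $P^sg$ with $0\le s<u$ oscillates by at most $\theta/(3u)$.

Use $N\ge3uJ/\theta$ equally weighted candidates. By flow rounding as in Appendix V-B, we can give them their correct initial and transition laws while keeping each cell count within 1 of its conditional mean. The rounding can be chosen measurably, since there are only finitely many integer flows.

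Let $\hat\nu_t$ be the empirical law of the candidates, and put $m_1=\pi$ and $m_t=\hat\nu_{t-1}P$. Then
$$|(\hat\nu_t-m_t)(P^sg)|\le\frac{\theta}{3u}+\frac JN\le\frac{2\theta}{3u},\qquad0\le s<u.$$
Telescope $\hat\nu_t(g)$ backwards over $\min(t,u)$ steps. The last term is $\pi(g)$ if $t\le u$, and $\hat\nu_{t-u}(P^ug)$ otherwise. In both cases $|\hat\nu_t(g)-\pi(g)|\le\theta$. The code of Section III-C makes $\hat\nu_t$ Eve's posterior.

**Part 2.** Let $C$ be the intersection of Ω with a closed ball. Let $\varphi_l(x)$ be the probability that the system started at $x$ visits $C$ at one of the times $0,\dots,l$. The functions $x\mapsto\|P^t(x,\cdot)-\pi\|_1$, $t\ge1$, are $L$-Lipschitz, so they tend to zero uniformly on $C$.

We first show that $\inf_x\varphi_l(x)=0$ for every $l$. Suppose that the infimum is $\gamma>0$. By the Markov property at the first visit to $C$, the law $P^t(x,\cdot)$ dominates a measure within $o(1)$ of $\gamma\pi$, uniformly in $x$ as $t\to\infty$. For large $t$, any two such laws then share mass at least $\gamma/2$. Iterating gives (A2), a contradiction.

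Use the notation of Appendix V-C, and define
$$\Phi_j(t,l)=\sum_{\kappa\le j}p_\kappa(t)\,\varphi_l(x_\kappa(t)).$$
This is the probability, given $\mathcal Z_t$, that $K\le j$ and the system visits $C$ during $[t,t+l]$. Hence
$$\mathbb E[\Phi_j(t+u,l)\mid\mathcal Z_t]\le\Phi_j(t,l+u). \tag{17}$$

*Claim.* For all $j\le N$, $l\ge0$ and $\delta\in(0,1)$, there is $T$ such that every code with horizon at least $T$ has a time $t\le T$ with $\Pr(\Phi_j(t,l)\le\delta)>0$.

The claim is trivial for $j=0$. Assume it for $j$, and fix $l$ and δ. The set $E=\{\varphi_l<\delta/2\}$ is nonempty. It is open in Ω, because (A1) makes $\varphi_l$ continuous outside $C$. Thus $\pi(E)>0$.

From any $x\notin E$, the system reaches $C$ within $l$ steps with probability at least $\delta/2$. By uniform convergence on $C$, there is $u$ such that
$$P^u(x,E)\ge b:=\delta\pi(E)/4\qquad\text{for all }x\notin E.$$
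Apply the induction hypothesis with $l+u$ and some $\delta'<\delta^2b/4$. On the resulting event of positive probability, $\Phi_j(t,l+u)\le\delta'$. There are two cases.

- If $p_{j+1}(t)\le\delta/2$ or $x_{j+1}(t)\in E$, then $\Phi_{j+1}(t,l)\le\delta$ already.
- Otherwise, $x_{j+1}(t+u)\in E$ has conditional probability at least $\delta b/2$. By (17) and Markov's inequality, $\Phi_j(t+u,l)>\delta/2$ has conditional probability at most $2\delta'/\delta<\delta b/2$. So $\Phi_{j+1}(t+u,l)\le\delta$ with positive probability.

This proves the claim.

Now choose δ with $1-2\delta>\varepsilon$. Let the ball be centered at the origin, with radius $R$ so large that $f(x)=\min(1,(R-|x|)_+)$ has $\pi(f)>1-\delta$. By the claim with $j=N$ and $l=0$, there is a time at which $\mathbb E[f(X_t)\mid\mathcal Z_t]\le\delta$ with positive probability. This contradicts ε-security for bounded losses. ∎
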